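\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\Lop}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\rmax}{r_{\max}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\spn}{sp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Analysis of UCRL2 with Empirical Bernstein Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret of UCRL2B in communicating Markov Decision Processes with $S$ states, $A$ actions, at most $\Gamma$ successors per state-action pair and diameter $D$.
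We give a short proof of the $\wt O(\sqrt{D\Gamma SAT})$ bound of Fruit, Pirotta and Lazaric.
Apart from the validity of the confidence intervals, its only tail bound is Markov's inequality, applied to one product.
The proof also reduces the factor $D^2$ in the lower-order term to $D$.
\end{abstract}

\section{Introduction}

The regret of UCRL2 in a communicating MDP is $\wt O(DS\sqrt{AT})$ \citep{jaksch}.
With empirical Bernstein intervals, \citet{scal} obtained $\wt O(D\sqrt{\Gamma SAT})$, and \citet{fpl} showed that the resulting algorithm, UCRL2B, in fact has regret $\wt O(\sqrt{D\Gamma SAT})$ \citep[see also][]{thesis}.
Their proof has two stages. It first bounds the regret by sums of variances of the optimistic bias, using Freedman's inequality. It then bounds these sums by repeating the analysis of UCRL2 on the squared bias.
Minimax rates have since been obtained for other algorithms \citep[e.g.,][]{boonezhang,zamir}, again through sums of variances.

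In this note we prove the theorem of \citet{fpl}, for the same algorithm and with the same logarithmic factors, without forming any sum of variances.
Instead of telescoping the bias, we telescope its logarithm, after a change of sign and a shift.
The only concentration result that we quote is the empirical Bernstein inequality on which the algorithm is built.
The routine facts about value iteration and visit counts are proved in the appendix.

\section{Preliminaries}

Let $M^\star=(\mathcal S,\mathcal A,p,r)$ be a communicating MDP \citep{puterman} with $S$ states and $A$ actions.
Playing $a$ in $s$ yields a reward in $[0,\rmax]$ with mean $r(s,a)$ and a next state with law $p(\cdot|s,a)$.
We write $\Gamma(s,a)$ for the size of the support of this law, $\Gamma:=\max_{s,a}\Gamma(s,a)$, and
\[
 G:=\sum_{s,a}\Gamma(s,a),\qquad\text{so that}\qquad SA\le G\le \Gamma SA\le S^2A .
\]
The optimal long-run average reward $g^\star$ is the same from every state.
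The diameter $D\ge1$ is the maximum over $s\ne s'$ of the smallest expected time in which a policy can go from $s$ to $s'$ (we set $D=1$ if $S=1$).
For a vector $v$, let $\spn(v):=\max v-\min v$. Functions of vectors and inequalities between them are understood coordinatewise.

\paragraph{Learning Problem.}
The learner knows $\mathcal S$, $\mathcal A$ and $\rmax$ only. At time $t$ it is in state $s_t$, plays $a_t$ and receives $r_t$.
The regret of an algorithm $\mathfrak A$ is $\Delta(\mathfrak A,T):=\sum_{t=1}^T(g^\star-r_t)$.

\section{UCRL2B}

We recall the algorithm of \citet{fpl}, which takes a parameter $\delta\in(0,1)$ and runs in episodes.
Episode $k$ starts at time $t_k$. By then $(s,a)$ has been visited $N_k(s,a)$ times, and we put $N_k^+:=\max\{1,N_k\}$.
These visits give the empirical transition law $\wh p_k(\cdot|s,a)$ and the empirical mean $\wh r_k(s,a)$ and variance $\wh\sigma_k^2(s,a)$ of the reward, all equal to zero if $N_k(s,a)=0$.
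With $b_k^{sa}:=\ln\big(6SAN_k^+(s,a)/\delta\big)/N_k^+(s,a)$, the confidence radii are
\begin{equation}\label{eq:radii}
 \beta_{p,k}^{sas'}:=2\sqrt{\wh p_k(s'|s,a)\big(1-\wh p_k(s'|s,a)\big)\,b_k^{sa}}+6b_k^{sa},
 \qquad
 \beta_{r,k}^{sa}:=2\sqrt{\wh\sigma_k^2(s,a)\,b_k^{sa}}+6\rmax b_k^{sa}.
\end{equation}
Let $B_r^k(s,a)$ be the set of points of $[0,\rmax]$ within $\beta_{r,k}^{sa}$ of $\wh r_k(s,a)$.
Let $B_p^k(s,a)$ be the set of probability vectors $q$ with $|q(s')-\wh p_k(s'|s,a)|\le\beta_{p,k}^{sas'}$ for all $s'$.
The MDPs whose parameters all lie in these sets form the class $\M_k$.

Planning uses the extended Bellman operator with aperiodicity coefficient $\alpha=0.9$,
\begin{equation}\label{eq:operator}
 \Lop_k v(s):=\max_{a}\Big\{\max B_r^k(s,a)+\alpha\max_{q\in B_p^k(s,a)}q^\top v\Big\}+(1-\alpha)v(s).
\end{equation}
Extended value iteration computes $v_{n+1}=\Lop_kv_n$ from $v_0=0$, and returns the first iterate $h_k$ that satisfies $\spn(\Lop_kh_k-h_k)\le\rmax/t_k$.\footnote{The coefficient $\alpha$ is there to make this loop terminate \citep[Secs.~8.5 and~9.4]{puterman}. \citet{fpl} also subtract a constant from each iterate, which changes neither the stopping test nor the greedy actions.}
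During the episode, the algorithm plays actions that attain the maximum in~\eqref{eq:operator} for $v=h_k$. Ties may be broken in any way, including at random.
The episode ends as soon as some pair $(s,a)$ has been played $N_k^+(s,a)$ times in it.

\paragraph{Regret Bound.}
Our aim is the following result.

\begin{theorem}\label{thm:main}
In any communicating MDP, with probability at least $1-\delta$, for all initial state distributions and all $T>1$,
\[
 \Delta(\mathrm{UCRL2B},T)\le
 70\,\rmax\sqrt{D\Big(\sum_{s,a}\Gamma(s,a)\Big)T\ln\Big(\frac T\delta\Big)\ln T}
 +1550\,\rmax DS^2A\ln\Big(\frac T\delta\Big)\ln T .
\]
\end{theorem}

Theorem~1 of \citet{fpl} is the same statement with an unspecified constant and with $D^2$ in place of $D$ in the second term. It follows because $D\ge1$.

\section{Short regret analysis for UCRL2B}

The algorithm is unchanged when rewards and $\rmax$ are rescaled together, so we take $\rmax=1$.
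Let $E$ be the event that, for every pair $(s,a)$ and every $n$, the confidence sets built from the first $n$ samples of that pair contain $r(s,a)$ and $p(\cdot|s,a)$.
On $E$ we have $M^\star\in\M_k$ for all $k$, and $\Prob(E)\ge1-\delta/3$ (App.~\ref{app:conf}).

Fix $T\ge2$ and the initial state. Let $k_t$ be the episode that contains time $t$, and put
\[
 L:=\ln\frac{6SAT}{\delta}>2,\qquad
 \Lambda:=2L(1+\ln T),\qquad
 \ell_t:=\frac{L}{N_{k_t}^+(s_t,a_t)},\qquad
 \Gamma_t:=\Gamma(s_t,a_t).
\]
All sums over $t$ run from $1$ to $T$. The rule for ending episodes gives (Lem.~\ref{lem:count})
\begin{equation}\label{eq:count}
 \sum_t\ell_t\le SA\Lambda,\qquad \sum_t\Gamma_t\ell_t\le G\Lambda,\qquad k_T\le SA\Lambda .
\end{equation}

We begin with the usual use of optimism. Write $k=k_t$, and let $\wt r_t\in B_r^k(s_t,a_t)$ and $q_t\in B_p^k(s_t,a_t)$ attain the two inner maxima in~\eqref{eq:operator} for $v=h_k$. Define
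\[
 w_k:=\alpha(\max h_k-h_k)\ge0,\qquad d_t:=w_k(s_t)-q_t^\top w_k .
\]
Since $a_t$ is greedy, $\wt r_t+d_t=(\Lop_kh_k-h_k)(s_t)$. When $M^\star\in\M_k$, the standard properties of value iteration (Lem.~\ref{lem:evi}) and the inequality $1/t_k\le\ell_t$ therefore give
\begin{equation}\label{eq:evi}
 w_k\le D,\qquad d_t\le1,\qquad g^\star\le\wt r_t+d_t+\ell_t .
\end{equation}

The rewards are controlled by $E$ alone.
Let $\bar r(s,a)$ be the average reward received at $(s,a)$ in the first $T$ steps, so that $\sum_tr_t=\sum_t\bar r(s_t,a_t)$.
Empirical variances are at most $1/4$, so the reward radius of $(s_t,a_t)$ is at most $\sqrt{\ell_t}+6\ell_t$ at every sample size from $N_k(s_t,a_t)$ to $T$.
Passing from $\wt r_t$ to $\wh r_k$, then to $r$, then to $\bar r$, we get $\wt r_t-\bar r(s_t,a_t)\le3(\sqrt{\ell_t}+6\ell_t)$ on $E$.
By~\eqref{eq:evi}, \eqref{eq:count} and the Cauchy--Schwarz inequality, on $E$,
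\begin{equation}\label{eq:decomp}
 \Delta(\mathrm{UCRL2B},T)\le\sum_t\big(d_t+3\sqrt{\ell_t}+19\ell_t\big)
 \le\sum_td_t+3\sqrt{SAT\Lambda}+19SA\Lambda .
\end{equation}

\subsection{From $D$ to $\sqrt D$: A logarithmic potential}

It remains to bound $\sum_td_t$. Fix a constant $C\ge D$, to be chosen at the end, and define
\[
 \phi_k:=C+w_k,\qquad X_t:=\frac{\phi_{k_t}(s_{t+1})}{q_t^\top\phi_{k_t}}>0 .
\]
The argument rests on two observations.
\begin{enumerate}
 \item If $\sum_td_t$ is large, then so is $\prod_tX_t$. This is a deterministic telescoping (Lem.~\ref{lem:telescope}).
 \item If $s_{t+1}$ were drawn from $q_t$, then $X_t$ would have mean one. Under the true law, the mean of $\sqrt{X_t}$ still exceeds one only by a term proportional to $\ell_t$, rather than $\sqrt{\ell_t}$ (Lem.~\ref{lem:onestep}). Hence the product is unlikely to be large.
\end{enumerate}
We have not seen this argument used to bound regret, but its parts have well-known sources.
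Products of ratios of this form are the martingales of \citet{dv}.
Taking the square root of a likelihood ratio is a classical device in density estimation \citep[see][]{zhang06}, and the related Hellinger change of measure is used in reinforcement learning by \citet{foster}.
As in \citet{fpl}, we centre the test function at each step and use the confidence intervals coordinate by coordinate, which is what produces $\Gamma$.
The concavity of the logarithm and of the square root replaces their total-variance argument, which follows \citet{azar} among others.
In the finite-horizon setting, \citet{leeoh} absorb variances in a similar spirit, with a free parameter and a quadratic function of the value.

\begin{lemma}\label{lem:telescope}
On the event $E$,
\[
 \sum_td_t\le C\sum_t\ln X_t+\frac{DT}{C}+Dk_T .
\]
\end{lemma}

\begin{proof}
Write $k=k_t$. We have $q_t^\top\phi_k=\phi_k(s_t)-d_t$. Using $-\ln(1-x)\ge x$ and then~\eqref{eq:evi},
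\[
 C\ln X_t-C\ln\frac{\phi_k(s_{t+1})}{\phi_k(s_t)}
 =-C\ln\Big(1-\frac{d_t}{\phi_k(s_t)}\Big)
 \ge\frac{Cd_t}{\phi_k(s_t)}
 =d_t-d_t\,\frac{w_k(s_t)}{\phi_k(s_t)}
 \ge d_t-\frac DC .
\]
Sum over $t$. Within an episode, the terms $-C\ln\big(\phi_k(s_{t+1})/\phi_k(s_t)\big)$ telescope to at most $C\ln(1+D/C)\le D$, because $C\le\phi_k\le C+D$.
\end{proof}

\subsection{From $D$ to $\sqrt D$: Bounding the product}

Let $\F_t$ be the history up to and including the choice of $a_t$. It determines $\M_{k_t}$, $\phi_{k_t}$, $q_t$, $\ell_t$ and $\Gamma_t$. Given $\F_t$, the state $s_{t+1}$ has law $p(\cdot|s_t,a_t)$.

\begin{lemma}\label{lem:onestep}
Let $c_t:=(25\,\Gamma_t+15\,SD/C)\,\ell_t$. Almost surely on the event $\{M^\star\in\M_{k_t}\}$,
\[
 \E\big[\sqrt{X_t}\,\big|\,\F_t\big]\le1+c_t/2 .
\]
\end{lemma}

\begin{proof}
Abbreviate $p=p(\cdot|s_t,a_t)$, $\wh p=\wh p_{k_t}(\cdot|s_t,a_t)$, $q=q_t$, $\phi=\phi_{k_t}$ and $\ell=\ell_t$.
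By~\eqref{eq:radii}, both $p$ and $q$ are coordinatewise within $\beta:=2\sqrt{\wh p\,\ell}+6\ell$ of $\wh p$.
Consider the vector
\[
 z:=\sqrt{\phi/(q^\top\phi)}-1 .
\]
The conditional mean in the statement equals $1+p^\top z$.
Each coordinate of $\phi/(q^\top\phi)$ lies between $(1+D/C)^{-1}$ and $1+D/C$, so $|z|\le D/(2C)\le1$.
Moreover $q^\top(1+z)^2=1$, that is, $2q^\top z=-q^\top z^2$. Summing over the coordinates $s'$, we obtain
\begin{align*}
 2p^\top z=2(p-q)^\top z-q^\top z^2
 &\le\sum_{s'}\Big(4\beta|z|-(\wh p-\beta)z^2\Big)
 \le\sum_{s'}\Big(5\beta|z|-\wh p\,z^2\Big)\\
 &=\sum_{s'}\Big(10\sqrt{\ell}\,\sqrt{\wh p}\,|z|-\wh p\,z^2\Big)+30\ell\sum_{s'}|z| .
\end{align*}
In the last line, each term of the first sum has the form $10\sqrt\ell\,y-y^2$ and is thus at most $25\ell$.
It vanishes unless $\wh p(s')>0$, which almost surely holds for at most $\Gamma_t$ states.
The remaining term is at most $15\ell SD/C$. Hence $2p^\top z\le c_t$.
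\end{proof}

By Lem.~\ref{lem:onestep} and successive conditioning, the nonnegative variable
\[
 Z_T:=\prod_{t=1}^T\mathbf 1\{M^\star\in\M_{k_t}\}\,\sqrt{X_t}\,e^{-c_t/2}
\]
has mean at most one. Markov's inequality gives $\Prob(Z_T>e^{2L})\le e^{-2L}$.
On $E\cap\{Z_T\le e^{2L}\}$ all the indicators equal one, so~\eqref{eq:count} and $4L\le2G\Lambda$ yield
\begin{equation}\label{eq:product}
 \sum_t\ln X_t\le4L+\sum_tc_t\le27G\Lambda+\frac{15DS^2A\Lambda}{C}.
\end{equation}

\subsection{Completing the proof of Thm.~\ref{thm:main}}

Take $C:=D+\sqrt{DT/(27G\Lambda)}$. This number is deterministic and appears only in the analysis.
On $E\cap\{Z_T\le e^{2L}\}$, Lem.~\ref{lem:telescope}, \eqref{eq:product} and~\eqref{eq:count} give
\[
 \sum_td_t\le\frac{DT}{C}+27CG\Lambda+16DS^2A\Lambda\le2\sqrt{27DGT\Lambda}+43DS^2A\Lambda .
\]
Together with~\eqref{eq:decomp}, this shows that
\begin{equation}\label{eq:final}
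 \Delta(\mathrm{UCRL2B},T)\le14\sqrt{DGT\Lambda}+62DS^2A\Lambda .
\end{equation}
The event $E$ depends neither on $T$ nor on the initial state (App.~\ref{app:conf}). So~\eqref{eq:final} holds for all $T\ge2$ and all $S$ initial states at once, and hence for all initial distributions, except with probability at most
\[
 \frac\delta3+S\sum_{T\ge2}\Big(\frac{\delta}{6SAT}\Big)^2\le\delta .
\]
If $T\ge SA$, then $6SAT\le T^5$ and $1+\ln T\le\frac52\ln T$. Thus $\Lambda\le25\ln(T/\delta)\ln T$, and~\eqref{eq:final} gives the stated bound.
If $T<SA$, the regret is at most $SA$, which is less than the second term of the bound. \qed

\appendix

\section{Additional Results}

The two lemmas below are standard and go back to \citet{jaksch}. As above, $\rmax=1$.

\begin{lemma}\label{lem:count}
The three inequalities in~\eqref{eq:count} hold on every trajectory.
\end{lemma}

\begin{proof}
If the $j$-th visit to $(s,a)$ occurs at time $t$ in episode $k$, then $j\le2N_k^+(s,a)$, so $\ell_t\le2L/j$.
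The visits to one pair thus contribute at most $2L\sum_{j\le T}1/j\le\Lambda$ to $\sum_t\ell_t$. This gives the first two inequalities.
A finished episode $k$ contains $N_k^+(s,a)$ visits to some pair $(s,a)$, so it contributes at least $L$ to $\sum_t\ell_t$.
Hence $k_T\le1+SA\Lambda/L\le SA\Lambda$.
\end{proof}

\begin{lemma}\label{lem:evi}
The vector $\rho:=\Lop_kh_k-h_k$ satisfies $\rho\le1$. If $M^\star\in\M_k$, then also $\rho\ge g^\star-1/t_k$ and $\alpha\spn(h_k)\le D$.
\end{lemma}

\begin{proof}
The operator $\Lop_k$ is monotone and commutes with the addition of constants. So $v_1\le v_0+1$ implies $v_{n+1}\le v_n+1$ for all $n$, and $\rho\le1$.

If $M^\star\in\M_k$, then $r(s,a)+\alpha\big(p(\cdot|s,a)^\top h_k-h_k(s)\big)\le\max\rho$ for all $(s,a)$.
Keep $h_k$ fixed, and run any policy in $M^\star$ from a state $s$ for $\tau$ steps, where $\tau$ is a stopping time with finite mean. By optional stopping,
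\[
 \E\Big[\sum_{i=1}^{\tau}r(s_i,a_i)\Big]+\alpha\big(\E[h_k(s_{\tau+1})]-h_k(s)\big)\le\E[\tau]\,\max\rho .
\]
With an optimal policy and a deterministic $\tau\to\infty$, we get $g^\star\le\max\rho\le\min\rho+1/t_k$.
With a fastest policy from $s$ to $s'$, stopped on arrival, we get $\alpha(h_k(s')-h_k(s))\le D$, since $r\ge0$ and $\max\rho\le1$.
\end{proof}

\section{The Confidence Intervals}\label{app:conf}

\begin{proposition}[{\citealp[Thm.~1]{audibert}}]\label{prop:eb}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in $[0,1]$ with mean $\mu$. Put $\wh\mu=\frac1n\sum_iY_i$ and $\wh\sigma^2=\frac1n\sum_i(Y_i-\wh\mu)^2$. For every $x>0$, with probability at least $1-3e^{-x}$,
\[
 |\wh\mu-\mu|\le\sqrt{2\wh\sigma^2x/n}+3x/n .
\]
\end{proposition}

We bound $\Prob(E^c)$ by the same union bound as \citet{fpl}.
Draw in advance, independently for each pair $(s,a)$, an i.i.d.\ sequence of outcomes (reward, next state), and reveal its $n$-th entry at the $n$-th visit to the pair.
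This gives the process its correct law and places the runs from all initial states on one probability space. The event $E$ depends only on these sequences.

For $n=0$ the radii exceed one, so the confidence sets cannot fail.
For $n\ge1$, Prop.~\ref{prop:eb} with $x=2\ln(6SAn/\delta)$ gives exactly the radii~\eqref{eq:radii}.
We apply it, for each pair, to the reward and to the indicators of the $S$ next states:
\[
 \Prob(E^c)\le SA(S+1)\sum_{n\ge1}3\Big(\frac{\delta}{6SAn}\Big)^2\le\frac{\pi^2\delta^2}{36}\le\frac\delta3 .
\]

\end{document}
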